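\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}
\title{A characterization of lower semicontinuity of solution mappings for finite-dimensional parametric fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{0.95\textwidth}
{\bf Abstract.} Let $\Phi$ be a continuous mapping with nonempty closed convex values from an $n$-dimensional compact convex set into itself. We give a necessary and sufficient condition for its fixed point set to be lower semicontinuous under all perturbations. At a dense set of fixed points $z$, the point $z$ must lie in the relative interior of $\Phi(z)$ and, if $\dim\Phi(z)<n$, the component of the displacement normal to $\Phi(z)$ must be homotopically nontrivial near $z$. The fixed point index of selections is a complete test exactly when $n\le3$. For semialgebraic data, the condition is decidable in every dimension and implies a H\"older estimate. In contrast, the persistence of one prescribed fixed point is undecidable for each $n\ge10$, even for piecewise linear data. Applications to Stackelberg games and vector quasiequilibrium problems are given.
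\end{minipage}
\end{center}

\section{Introduction}

Stability theorems for parametric quasiequilibrium problems, such as those of Anh and Khanh \cite{AK}, take as a hypothesis the lower semicontinuity of
$$S(\lambda)=\{x\in A:x\in T(x,\lambda)\}.$$
Han and Huang \cite{HH} asked which conditions on $T$ guarantee this hypothesis. They showed that, for continuous convex-valued data on a compact convex set, it holds at $\lambda_0$ if $\Phi=T(\cdot,\lambda_0)$ has a rotund graph.

Several classical results bear on this question. For single-valued mappings, the persistence of fixed points was studied by Fort \cite{Fort} and related to the fixed point index by O'Neill \cite{ON}. Jiang \cite{Jiang} and Tan, Yu and Yuan \cite{TYY} showed that all fixed points of a generic set-valued mapping persist, which gives no test for a particular mapping. For convex graphs, Robinson \cite{Rob} proved stability under an interiority condition. For underdetermined equations, the persistence of zeros is governed by mappings into spheres \cite{HW,Nir}. Franek and Kr\v c\'al \cite{FK} made that criterion quantitative and, using \cite{CKMVW}, showed that robust solvability of systems of equations and inequalities is undecidable.

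The purpose of this paper is to answer the question of \cite{HH} in finite dimensions. We determine all continuous convex-valued $\Phi$ for which $S$ is lower semicontinuous at $\lambda_0$ under every perturbation of $\Phi$ (Theorem 3.1). The graph need not be convex, the dimension of the values may vary, and the fixed points may be nonisolated or lie on the boundary of $A$.

The problem cannot be solved by testing the fixed points one at a time: for $n\ge10$, no algorithm decides whether a given fixed point persists (Theorem 3.4). The main step is a category argument showing that, when the whole fixed point set is in question, the difficult points can be ignored. On a dense set of fixed points, either persistence fails or it reduces to the nontriviality of one explicit mapping into a sphere. Consequently, for semialgebraic data, lower semicontinuity under all perturbations is decidable and always has a H\"older rate (Theorem 3.3). We also show that degree theory suffices for the problem exactly in dimensions at most three (Theorem 3.2).

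Section 2 fixes the notation and lists the known results that we use. Section 3 contains the characterization and its consequences. Section 4 treats Stackelberg games and vector quasiequilibrium problems.

\section{Preliminaries}

Let $A\subset\R^n$, $n\ge1$, be compact and convex with nonempty interior. For a finite-dimensional set, the last assumption is met by passing to the affine hull. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $\pi$ for the metric projection onto $A$, $\ri$ for the relative interior and $H$ for the Hausdorff distance.

Let $\mathcal U(A)$ be the set of upper semicontinuous (u.s.c.) mappings $A\to2^A$ with nonempty closed convex values. Let $\mathcal C(A)$ consist of those that are also lower semicontinuous (l.s.c.), or equivalently continuous for $H$. Put
$$\rho(\Phi,\Psi)=\sup_{x\in A}H(\Phi(x),\Psi(x)),\qquad \Fix\Psi=\{x\in A:x\in\Psi(x)\}.$$
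From now on $\Phi\in\mathcal C(A)$ and $Z=\Fix\Phi$. The set $Z$ is compact, and it is nonempty by Kakutani's theorem.

\begin{definition}
A perturbation of $\Phi$ is a mapping $T:A\times\Lambda\to2^A$, where $\Lambda$ is a metric space with a point $\lambda_0$, such that $T(\cdot,\lambda)\in\mathcal U(A)$ for all $\lambda$, $T(\cdot,\lambda_0)=\Phi$, and $T$ is continuous at each point of $A\times\{\lambda_0\}$. We call $\Phi$ stable if $S$ is l.s.c. at $\lambda_0$ for every perturbation of $\Phi$.

A point $z\in Z$ is essential if for every $r>0$ there is $\delta>0$ such that each $\Psi\in\mathcal U(A)$ with $\rho(\Phi,\Psi)\le\delta$ has a fixed point in $B(z,r)$.
\end{definition}

The essential points clearly form a closed set. For $x,u\in\R^n$ define
$$D(x)=\Phi(\pi x)-x,\qquad m(x,u)=\min_{y\in D(x)}\langle u,y\rangle,$$
and let the displacement $g(x)$ be the element of least norm in $D(x)$. Both $m$ and $g$ are continuous, $m(x,\cdot)$ is concave and positively homogeneous, and
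\begin{equation}\label{g}
Z=g^{-1}(0),\qquad m(x,g(x))=|g(x)|^2 .
\end{equation}
For $z\in Z$, let $L_z$ be the linear span of $\Phi(z)-z$, let $W_z=L_z^\perp$, and let $P_z$ be the orthogonal projection onto $W_z$. Thus $\dim L_z=\dim\Phi(z)$. A mapping is null-homotopic if it is homotopic to a constant or has empty domain.

\begin{definition}
Let $z\in\ri\Phi(z)$. We call $z$
\begin{itemize}
\item[(i)] regular if $\dim\Phi(x)=\dim\Phi(z)$ for all $x\in Z$ near $z$;
\item[(ii)] linked if either $W_z=\{0\}$, or every neighborhood of $z$ in $\R^n$ contains a compact set $K$ on which $P_zg$ has no zero and $P_zg:K\to W_z\setminus\{0\}$ is not null-homotopic.
\end{itemize}
Fixed points with $z\notin\ri\Phi(z)$ are neither regular nor linked.
\end{definition}

For example, if $\Phi(z)$ has codimension one, the condition in (ii) says that $P_zg$ takes both signs arbitrarily near $z$.

\begin{lemma}\emph{(Borsuk; see \cite{HW})}\label{borsuk}
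Let $K$ be a closed subset of a compact metric space $X$. If two continuous mappings of $K$ into a sphere are homotopic and one of them extends continuously to $X$, then so does the other.
\end{lemma}

\begin{lemma}\emph{(\cite{Hardt}; \cite[Theorem 9.3.2]{BCR})}\label{hardt}
Let $\Gamma\subseteq Y\subseteq G\times\R^N$ be semialgebraic sets, with $G$ semialgebraic. There is a finite semialgebraic partition of $G$ over each part of which the pair $(Y,\Gamma)$ is semialgebraically trivial. In particular, the pairs of fibers $(Y_p,\Gamma_p)$ over one part are homeomorphic. The statement holds over any real closed field.
\end{lemma}

\begin{lemma}\label{alg}
\begin{itemize}
\item[(i)] \emph{(\cite{FV})} There is an algorithm deciding whether a simplicial mapping from a finite complex into a sphere is null-homotopic.
\item[(ii)] \emph{(\cite[Theorem 1.1(a)]{CKMVW})} There is no algorithm deciding, for finite complexes $X_0\subseteq X$ with $\dim X=4$, whether a simplicial mapping $X_0\to\Sp^2$ extends continuously to $X$.
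\end{itemize}
\end{lemma}

The algorithm of \cite{FV} covers simply connected targets. For $\Sp^1$ one tests the induced mapping on the first homology group, and for $\Sp^0$ one tests constancy.

\section{The main results}

We first replace perturbations by vector fields. For $\delta>0$, a \emph{$\delta$-field} on a set $B\subset\R^n$ is a continuous mapping $u:B\to\Sp^{n-1}$ with $m(x,u(x))>-\delta$ for all $x\in B$.

\begin{lemma}\label{field}
\begin{itemize}
\item[(i)] If $\Psi\in\mathcal U(A)$, $\rho(\Phi,\Psi)\le\delta$ and $\Psi$ has no fixed point in a closed ball $B$, then $B$ carries a $\delta$-field.
\item[(ii)] If $B(z,2r)$ carries a $\delta$-field for every $\delta>0$, then $\Phi$ has a jointly continuous perturbation with $\Lambda=[0,1]$ and $\lambda_0=0$ such that $S(1/j)\cap B(z,r)=\emptyset$ for all integers $j\ge1$.
\item[(iii)] A point $z\in Z$ is inessential if and only if some ball centered at $z$ carries a $\delta$-field for every $\delta>0$. The mapping $\Phi$ is stable if and only if all points of $Z$ are essential.
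\end{itemize}
\end{lemma}
\emph{Proof} (i) For $x\in B$ we have $x\notin\Psi(\pi x)$. By separation and upper semicontinuity, there is a vector $v_x$ with $\langle v_x,y-x'\rangle>0$ for all $x'$ near $x$ and all $y\in\Psi(\pi x')$. A partition of unity gives a continuous $v:B\to\R^n$ with $\langle v(x),y-x\rangle>0$ for all $y\in\Psi(\pi x)$. Then $v/|v|$ is a $\delta$-field.

(ii) After a translation, $B(0,a)\subseteq A$ for some $a>0$. Take a $\delta$-field $u$ on $B(z,2r)$ and extend it to $\R^n$ by composing with the projection onto this ball. Put $\theta=1+\delta/a$ and
$$\Psi_\delta(x)=\theta^{-1}\big(\Phi(\pi(\theta x))+\delta u(\theta x)\big),\quad x\in A.$$
Since $A+B(0,\delta)\subseteq\theta A$, we have $\Psi_\delta\in\mathcal C(A)$. Uniform continuity gives $\rho(\Phi,\Psi_\delta)\to0$ as $\delta\to0$. If $x\in\Psi_\delta(x)$ and $y=\theta x$, then $-\delta u(y)\in D(y)$. Thus $m(y,u(y))\le-\delta$, and so $y\notin B(z,2r)$. For small $\delta$ this forces $x\notin B(z,r)$. Choose such numbers $\delta_j\to0$, set $T(\cdot,0)=\Phi$ and $T(\cdot,1/j)=\Psi_{\delta_j}$, and interpolate by convex combinations of the values.

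(iii) The first assertion follows from (i) and (ii), which also show that $\Phi$ is not stable if it has an inessential fixed point. Conversely, every perturbation satisfies $\rho(\Phi,T(\cdot,\lambda))\to0$ as $\lambda\to\lambda_0$, by compactness of $A$. So $\Phi$ is stable if all its fixed points are essential.
\hfill$\Box$

\medskip
Suppose that $z\in\ri\Phi(z)$, so that $D(z)\supseteq L_z\cap B(0,a)$ for some $a>0$. Choose $r_z>0$ with $H(D(x),D(z))\le a/4$ on $B(z,r_z)$, and put $\delta_z=a/8$. For $x$ in this ball and $|u|=1$ we have $m(x,u)\le-a|u-P_zu|+a/4$. Hence
\begin{equation}\label{angle}
x\in B(z,r_z),\ \ |u|=1,\ \ m(x,u)\ge-2\delta_z\quad\Longrightarrow\quad|P_zu|\ge1/2 .
\end{equation}
In particular, by (\ref{g}), $P_zg$ has no zero in $B(z,r_z)\setminus Z$.

A triple $(z,r,\delta)$ with $z\in Z$ and $r,\delta>0$ will be called a \emph{certificate} if
\begin{itemize}
\item[(C1)] $P_zu\ne0$ whenever $x\in B(z,r)$, $|u|=1$ and $m(x,u)>-2\delta$;
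\item[(C2)] either $W_z=\{0\}$, or $P_zg:K(z,r,\delta)\to W_z\setminus\{0\}$ is not null-homotopic, where $K(z,r,\delta)=\{x\in B(z,r):|g(x)|\ge2\delta\}$.
\end{itemize}
The mapping in (C2) omits $0$ by (C1) and (\ref{g}).

\begin{lemma}\label{cert}
If $(z,r,\delta)$ is a certificate, then every $\Psi\in\mathcal U(A)$ with $\rho(\Phi,\Psi)\le\delta$ has a fixed point in $B(z,r)$. If $z$ is linked, then for each $r\in(0,r_z]$ there is a certificate $(z,r,\delta)$. In particular, linked points are essential.
\end{lemma}
\emph{Proof} By Lemma \ref{field}(i), the first assertion follows once we exclude a $\delta$-field $u$ on $B=B(z,r)$. Suppose that one exists. By (C1), $P_zu$ has no zero. Thus $W_z\ne\{0\}$, and $P_zu:B\to W_z\setminus\{0\}$ is null-homotopic because $B$ is contractible.

On $K(z,r,\delta)$ put $e=g/|g|$ and $u_t=(1-t)u+te$, $0\le t\le1$. Since $g(x)\in D(x)$, we have $\langle u,g\rangle>-\delta$, so $\langle u,e\rangle>-1/2$. Therefore
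$$|u_t|^2\ge1-3t(1-t)\ge1/4.$$
Concavity and (\ref{g}) give $m(x,u_t)>-\delta$, and hence $m(x,u_t/|u_t|)>-2\delta$. By (C1), $P_zu_t\ne0$. So $P_zg$ is homotopic to $P_zu$ on $K(z,r,\delta)$, contrary to (C2).

Now let $z$ be linked and $r\le r_z$. By (\ref{angle}), (C1) holds for all $\delta\le\delta_z$. If $W_z\ne\{0\}$, take $K\subseteq B(z,r)$ as in Definition 2.2 and require also $2\delta\le\min_K|g|$. Then $K\subseteq K(z,r,\delta)$, which gives (C2).
\hfill$\Box$

\begin{lemma}\label{regular}
A regular point that is not linked is inessential.
\end{lemma}
\emph{Proof} Let $z$ be such a point, and write $L,W,P$ for $L_z,W_z,P_z$ and $k=\dim L$. Then $W\ne\{0\}$. Choose a basis $b_1,\dots,b_k$ of $L$ contained in $D(z)$, and let $y_i(x)$ be the point of $D(x)$ nearest to $b_i$. Each $y_i$ is continuous. Take a ball $B=B(z,r)$, $r\le r_z$, so small that
\begin{itemize}
\item the projections of $y_1(x),\dots,y_k(x)$ to $L$ form a basis of $L$ for $x\in B$;
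\item $\dim D(x)=k$ for $x\in Z\cap B$;
\item $Pg$ is null-homotopic in $W\setminus\{0\}$ on every compact subset of $B\setminus Z$.
\end{itemize}
By the first property, for $x\in B$ and $w\in W$ there is a unique vector $J(x,w)\in w+L$ orthogonal to all $y_i(x)$, and $J$ is continuous. If $x\in Z\cap B$, then $D(x)$ contains $0$ and has dimension $k$, so it lies in the span of the $y_i(x)$. Hence $m(x,J(x,w))=0$ on $Z\cap B$.

Fix $\delta>0$. By compactness there is $\eta>0$ such that $m(x,J(x,w))>-\delta$ whenever $x\in B$, $|g(x)|\le2\eta$ and $w$ is a unit vector of $W$. By the third property and Lemma \ref{borsuk}, the restriction of $Pg/|Pg|$ to $\{x\in B:|g(x)|\ge\eta\}$ extends to a continuous mapping $w$ of $B$ into the unit sphere of $W$. Let $\chi:B\to[0,1]$ be continuous, equal to $0$ where $|g|\le\eta$ and to $1$ where $|g|\ge2\eta$. Put
$$v(x)=(1-\chi(x))\,J(x,w(x))+\chi(x)\,\frac{g(x)}{|Pg(x)|},$$
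the last term being $0$ where $\chi=0$. Then $Pv=w$, so $|v|\ge1$. Concavity and (\ref{g}) give $m(x,v(x))>-\delta$. Thus $v/|v|$ is a $\delta$-field on $B$. As $\delta$ was arbitrary, $z$ is inessential by Lemma \ref{field}.
\hfill$\Box$

\medskip
A single essential point may fail to satisfy $z\in\ri\Phi(z)$, as the boundary points of $A$ do when $\Phi\equiv A$. The next lemma shows that such points cannot fill an open part of $Z$.

\begin{lemma}\label{baire}
Let $O$ be a nonempty relatively open subset of $Z$ such that $x\notin\ri\Phi(x)$ for all $x\in O$. Then $O$ contains an inessential point.
\end{lemma}
\emph{Proof} For a closed ball $V\subset\R^n$ with rational center and radius, and an integer $j\ge1$, consider the closed set
$$Z_{V,j}=\Big\{x\in Z:\ \max_{v\in V}m(x,v)\ge0,\ \ \max_{v\in V}m(x,-v)\le-1/j\Big\}.$$
If $x\in O$, then $0$ is a relative boundary point of $D(x)$. A supporting hyperplane at $0$ that does not contain $D(x)$ gives a vector $v$ with $m(x,v)=0$ and $m(x,-v)<0$. So the countably many sets $Z_{V,j}$ cover $O$. By Baire's theorem, there are $V$, $j$ and a ball $B$ centered at a point $z\in O$ with $Z\cap B\subseteq Z_{V,j}$. Shrinking $B$, we may assume that
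\begin{equation}\label{opp}
m(x,-v)<0\quad\text{for all }x\in B,\ v\in V.
\end{equation}
In particular $0\notin V$. The compact set
$$V\cup\{(1-t)v+te:\ v\in V,\ t\in[0,1],\ |e|=1,\ m(x,e)\ge0\text{ for some }x\in B\}$$
does not contain $0$. Indeed, otherwise some $-v$ would be a positive multiple of such an $e$, contrary to (\ref{opp}). Let $c>0$ be the distance of this set from $0$.

Fix $\delta>0$. The compact set $Z\cap B$ is covered by finitely many sets $\{x\in B:m(x,v_i)>-c\delta\}$ with $v_i\in V$. Add the set $B\setminus Z$ to this cover, with an arbitrary vector of $V$. A subordinate partition of unity gives a continuous $w:B\to V$ with $m(x,w(x))>-c\delta$ on $Z\cap B$. For some $\eta>0$, this inequality holds wherever $|g|\le2\eta$. With $\chi$ as in the preceding proof, put
$$v=(1-\chi)w+\chi\,g/|g|.$$
Then $|v|\ge c$ and $m(x,v(x))>-c\delta$ on $B$, so $v/|v|$ is a $\delta$-field. By Lemma \ref{field}, $z$ is inessential.
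\hfill$\Box$

\begin{theorem}\label{main}
Let $A\subset\R^n$ be compact and convex with nonempty interior, and let $\Phi\in\mathcal C(A)$. The following are equivalent:
\begin{itemize}
\item[(a)] $S$ is l.s.c. at $\lambda_0$ for every perturbation of $\Phi$;
\item[(b)] the linked points are dense in $\Fix\Phi$;
\item[(c)] the regular points are dense in $\Fix\Phi$, and each of them is linked.
\end{itemize}
If these conditions fail, lower semicontinuity fails for a jointly continuous perturbation with one real parameter.
\end{theorem}
\emph{Proof} Clearly (c) implies (b). Under (b), the essential points are dense in $Z$ by Lemma \ref{cert}. They form a closed set, so (a) follows from Lemma \ref{field}(iii).

Assume (a), so that all fixed points are essential. Let $O\subseteq Z$ be nonempty and relatively open. Since $\Phi$ is l.s.c., the integer-valued function $\dim\Phi(\cdot)$ is lower semicontinuous. Hence the set $O'\subseteq O$ where it attains its maximum over $O$ is nonempty and relatively open. By Lemma \ref{baire}, some $z\in O'$ satisfies $z\in\ri\Phi(z)$, and this point is regular. Thus the regular points are dense. Each of them is linked by Lemma \ref{regular}, which proves (c).

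The last assertion follows from Lemma \ref{field}.
\hfill$\Box$

\begin{remark}\rm
If $\Phi$ is rotund in the sense of \cite{HH} and has two fixed points, then every nondegenerate segment in the convex set $Z$ contains a point $z\in\inte\Phi(z)$. Such points are linked, with $W_z=\{0\}$, and they are dense in $Z$. The same argument shows that a rotund mapping on a compact subset of an infinite-dimensional space has at most one fixed point. So Theorem \ref{main} covers every rotund $\Phi$ with more than one fixed point.
\end{remark}

\begin{remark}\rm
For $E(\lambda,\varepsilon)=\{x\in A:d(x,T(x,\lambda))\le\varepsilon\}$ the corresponding question is elementary. For any perturbation and $\varepsilon_0>0$, $E$ is l.s.c. at $(\lambda_0,\varepsilon_0)$ if and only if $\{x\in A:|g(x)|<\varepsilon_0\}$ is dense in $E(\lambda_0,\varepsilon_0)$. Strict inequalities persist, and necessity follows by letting $\varepsilon\uparrow\varepsilon_0$.
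\end{remark}

Where $Z$ is a manifold, the test involves a single element of a homotopy group of a sphere.

\begin{corollary}\label{index}
Let $z$ be regular with $k=\dim\Phi(z)<n$, and let $Z$ be a $d$-dimensional $C^1$ submanifold near $z$. Then $z$ is essential if and only if $d<n$ and the mapping
$$P_zg:\Sp^{n-d-1}\to W_z\setminus\{0\}\simeq\Sp^{n-k-1},$$
defined on a small sphere about $z$ in the normal space of $Z$, is not null-homotopic. In particular, this requires $d\le k$.
\end{corollary}
\emph{Proof} By Lemmas \ref{cert} and \ref{regular}, $z$ is essential if and only if it is linked. If $d=n$, then $g=0$ near $z$, and $z$ is not linked. If $d<n$, then $z$ has arbitrarily small neighborhoods $U$ such that the inclusion of a small normal sphere in $U\setminus Z$ is a homotopy equivalence. This gives the criterion. Finally, every mapping into a sphere of higher dimension is null-homotopic.
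\hfill$\Box$

\medskip
For instance, the stable homotopy groups of spheres vanish in degrees $4$, $5$ and $12$ \cite{Toda}. By Corollary \ref{index} and Lemma \ref{baire}, an isolated fixed point whose value has dimension $k\in\{4,5,12\}$ is never essential when $n\ge2k+3$.

\begin{example}\rm
Let $A=[0,1]^2$ and $\Phi(x)=\{\varphi(x_2)\}\times[0,1]$, where $\varphi:[0,1]\to[0,1]$ is continuous. For $0<x_2<1$ we have $g(x)=(\varphi(x_2)-x_1,0)$, which changes sign across $Z$. Thus $\Phi$ is stable, although its graph has empty interior and need not be convex. The mapping $x\mapsto\{x_1\}\times[0,1]$ has a convex graph but is not stable, since $d=2>k=1$.
\end{example}

\begin{example}\label{hopf}\rm
Let $n\ge4$ and let $h_0:\Sp^{n-1}\to\Sp^{n-2}$ be the Hopf mapping or its iterated suspension, which is not null-homotopic. Put $h(x)=|x|h_0(x/|x|)$, $h(0)=0$, and $\beta(x)=\max\{0,1-2|x|\}$. On $A=B(0,3)$ define
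$$\Phi(x)=x+\{h(x)\}\times[-\beta(x),\beta(x)]\quad\text{for }|x|\le1.$$
On the unit sphere $\Phi$ is single-valued and has no fixed point. By approximation and Sard's theorem, it extends over $1\le|x|\le3$ as a continuous single-valued mapping into $\inte A$ with finitely many fixed points, all of index $\pm1$. These points are linked. The only other fixed point is $0$, and it is linked because $P_0g=(h,0)$ near $0$. Hence $\Phi$ is stable.
\end{example}

Say that $z\in Z$ is \emph{detected by selections} if for every $r>0$ there are a continuous selection $f$ of $\Phi$ and an open set $U\subseteq B(z,r)$ for which the Brouwer degree $\deg(f\circ\pi-\mathrm{id},U,0)$ is defined and nonzero.

\begin{theorem}\label{low}
If $n\le3$, a mapping $\Phi\in\mathcal C(A)$ is stable if and only if all its fixed points are detected by selections. For each $n\ge4$ there is a stable mapping with a fixed point that is not detected by selections.
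\end{theorem}
\emph{Proof} Let $z$ be detected by $f$ and $U$. For $\Psi\in\mathcal C(A)$, the point of $\Psi(x)$ nearest to $f(x)$ defines a continuous selection within $\rho(\Phi,\Psi)$ of $f$. It has a fixed point in $U$ when this distance is small. By Lemma \ref{field}, continuous perturbations suffice to test essentiality, so $z$ is essential.

Conversely, let $n\le3$ and let $\Phi$ be stable. The detected points form a closed set, so by Theorem \ref{main} it is enough to detect a linked point $z$. Write $L,W,P$ as before, and put $Q=\mathrm{id}-P$ and $k=\dim L$. Choose continuous selections $y_0,\dots,y_k$ of $D$ whose values at $z$ span a $k$-simplex with $0$ in its relative interior. Let $B$ be a small ball centered at $z$. Taking barycentric coordinates with respect to the points $Qy_i(x)$, we get $\eta>0$ and a continuous mapping $y$ with
$$y(x,\xi)\in D(x),\qquad Qy(x,\xi)=\eta\xi\qquad(x\in B,\ \xi\in B_L:=L\cap B(0,1)).$$

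Suppose that $k<n$. We claim that there is a compact oriented $(n-k)$-manifold $M\subset\inte B$, with trivial normal bundle and $\partial M\cap Z=\emptyset$, on which $Pg:M\to W$ has nonzero degree at $0$. Take $K\subset\inte B$ as in Definition 2.2 and enlarge it to a compact smooth domain in $\inte B\setminus Z$. Since $n\le3$, there are three cases.

Case 1. $n-k=1$. Take a segment joining two points of $K$ where $Pg$ has opposite signs.

Case 2. $k=0$ and $n\ge2$. Suppose that $g$ has degree zero on each bounded component of $\R^n\setminus K$. By Hopf's theorem, $g|_K$ extends without zeros over these components. Their union with $K$ is a compact set with connected complement, on which every mapping into $\R^n\setminus\{0\}$ is null-homotopic by Borsuk's separation theorem \cite{HW}. This contradicts the choice of $K$. So the closure of one of these components serves as $M$.

Case 3. $n=3$ and $k=1$. The mapping $Pg$ has nonzero winding number along some loop in $K$. Approximate this loop by a smooth knot in $\inte B\setminus Z$, and let $M$ be a Seifert surface of the knot in $\inte B$.

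This proves the claim. If $k=n$, take $M=\{z\}$. Identify a tubular neighborhood $\overline U\subset B$ of $M$ with $M\times B_L$, and put $\sigma(x)=y(x,\xi)$ for $x=(p,\xi)$. If $k=n$, then $\sigma=\eta\xi$ has degree $\pm1$. Otherwise, on $\partial M\times\{0\}$ we have $\sigma\in W$ and $\langle\sigma,Pg\rangle=\langle\sigma,g\rangle>0$ by (\ref{g}). The homotopy $P\sigma(p,t\xi)+\eta\xi$ therefore has no zero on $\partial U$, and the product formula gives $\deg(\sigma,U,0)=\pm\deg(Pg,M,0)\ne0$.

Extend $\sigma$ to a continuous selection of $D$ on $\R^n$ by Tietze's theorem followed by projection onto $D(x)$. Put $\tilde f=\mathrm{id}+\sigma$ and $f=\tilde f|_A$. The mappings $\tilde f$ and $f\circ\pi$ take values in $A$ and agree on $A$, so the linear homotopy between them has a constant fixed point set. Thus $f$ and $U$ detect $z$.

For $n\ge4$ use Example \ref{hopf}. Near $0$, every selection has the form $f(x)=x+(h(x),s(x))$. The mapping $f-\mathrm{id}$ can vanish there only at $0$, and on small spheres it omits the last coordinate axis. Its degree on every small admissible open set is therefore zero.
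\hfill$\Box$

\medskip
We call $\Phi$ semialgebraic if its graph is a semialgebraic set.

\begin{theorem}\label{tame}
\begin{itemize}
\item[(i)] A semialgebraic $\Phi\in\mathcal C(A)$ is stable if and only if there are $C,\gamma>0$ such that
$$H(\Fix\Phi,\Fix\Psi)\le C\rho(\Phi,\Psi)^\gamma\quad\text{for all }\Psi\in\mathcal U(A).$$
\item[(ii)] There is an algorithm which, given $n$ and a semialgebraic $\Phi\in\mathcal C(A)$ described by polynomials with rational coefficients, decides whether $\Phi$ is stable.
\end{itemize}
\end{theorem}
\emph{Proof} We first show that the certificates form a semialgebraic set. By the Tarski--Seidenberg theorem, $m$, $g$ and $z\mapsto P_z$ are semialgebraic, and so is the set of triples satisfying (C1). Those with $W_z=\{0\}$ are certificates. Let $G$ be the set of the others. For $p=(z,r,\delta)\in G$ put
\begin{align*}
Y_p&=B(z,r)\times\{w\in W_z:|w|=1\},\\
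\Gamma_p&=\{(x,P_zg(x)/|P_zg(x)|):x\in K(z,r,\delta)\}.
\end{align*}
Condition (C2) holds if and only if the inclusion $\Gamma_p\to Y_p$ is not null-homotopic. This depends only on the homeomorphism type of the pair $(Y_p,\Gamma_p)$. By Lemma \ref{hardt}, the certificates in $G$ form a union of parts of a finite semialgebraic partition, as required.

By Theorem \ref{main} and Lemma \ref{cert}, $\Phi$ is stable if and only if
\begin{equation}\label{fo}
\forall x\in Z\ \ \forall s>0\ \ \text{there is a certificate }(z,r,\delta)\text{ with }B(z,r)\subseteq B(x,s).
\end{equation}

(i) The estimate clearly implies stability. Conversely, assume (\ref{fo}). For $0<s\le1$, let $\omega(s)$ be the supremum of the numbers $t\in(0,1]$ such that every ball $B(x,s)$, $x\in Z$, contains the ball of a certificate with $\delta\ge t$. Cover $Z$ by finitely many balls of radius $s/2$ centered in $Z$, and apply (\ref{fo}) to each of them. This shows that $\omega(s)>0$. Being also semialgebraic and nondecreasing, $\omega$ satisfies $\omega(s)\ge cs^q$ for some $c,q>0$ \cite[Section 2.6]{BCR}. By Lemma \ref{cert}, if $\rho(\Phi,\Psi)<cs^q$, then each point of $Z$ is within $s$ of $\Fix\Psi$.

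In the other direction, each $x\in\Fix\Psi$ satisfies $|g(x)|\le\rho(\Phi,\Psi)$. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} bounds $d(x,Z)$ by a constant times a positive power of $|g(x)|$. These two bounds prove the estimate for small $\rho(\Phi,\Psi)$. It extends to all $\Psi$ because $\Fix\Psi\ne\emptyset$ and $A$ is bounded.

(ii) All the sets above are defined over the real algebraic numbers. A partition and trivializations as in Lemma \ref{hardt} exist over that field and remain valid over $\R$. They can be found by enumerating candidates and checking each with Tarski's decision procedure. Choose an algebraic point $p=(z,r,\delta)$ in each part. In the same way, find triangulations of $K(z,r,\delta)$ and of the unit sphere of $W_z$, together with a simplicial approximation of $P_zg/|P_zg|$. Lemma \ref{alg}(i) decides (C2) at $p$, and hence on the whole part. We thus obtain a formula defining the set of certificates. Now (\ref{fo}) is an explicit first-order sentence, which Tarski's procedure decides.
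\hfill$\Box$

\medskip
There is no analogue of Theorem \ref{tame}(ii) for a single fixed point. The following reduction adapts the piecewise linear encoding of an extension problem used in \cite{FK}, and concentrates it at the vertex of a cone.

\begin{theorem}\label{undec}
Fix $n\ge10$ and $A=[-1,1]^n$. There is no algorithm deciding whether $0$ is an essential fixed point of $\Phi\in\mathcal C(A)$, even if $\Phi(0)=\{0\}$ and the values of $\Phi$ are products of intervals whose endpoints are continuous piecewise linear functions with rational data.
\end{theorem}
\emph{Proof} Let $f:X_0\to\Sp^2$, $X_0\subseteq X$, be an instance of Lemma \ref{alg}(ii). Realize $\Sp^2$ as the boundary of a rational polytope with $0$ in its interior. Then the question is whether $f$ extends to $X\to\R^3\setminus\{0\}$.

A $4$-dimensional complex embeds linearly in $\R^9$, with rational vertices on the moment curve. So we may place $X$ in a facet of $A$. Compute a rational triangulation of $\partial A$ in which subdivisions of $X$ and $X_0$ are full subcomplexes. For $x\in\partial A$, let $t(x)$ be the sum of the barycentric coordinates of $x$ at vertices of $X$. If $t(x)>0$, let $p(x)\in X$ be obtained by dropping the other coordinates and normalizing. Define $t_0$ and $p_0$ similarly for $X_0$. Put
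$$\varphi=t_0\cdot(f\circ p_0),\qquad\psi=1-2t,$$
with $\varphi=0$ where $t_0=0$. Both are affine on simplices, and $\varphi=t\cdot(\varphi\circ p)$ where $t>0$. Extend them to $\R^n$ by positive homogeneity, and set
$$D_0(x)=\{\varphi(x)\}\times[\psi(x),\|x\|_\infty]\times[-\|x\|_\infty,\|x\|_\infty]^{n-4},\qquad\Phi(x)=\pi(x+D_0(x)).$$
Since $\pi$ acts coordinatewise, $\Phi$ has the stated form. Also $D=D_0$ near $0$. By Lemma \ref{field}(iii) and homogeneity, $0$ is inessential if and only if, for every $\delta>0$, there is a $\delta$-field for $D_0$ on $A$. In the rest of the proof $m$ refers to $D_0$. We show that such fields exist if and only if $f$ extends.

Let $u=(u',u'')\in\R^3\times\R^{n-3}$ be a $\delta$-field, where $\delta<1$ and $\delta<|f|$ on $X_0$. On $X$ we have $\psi=-1$, so
$$\langle u',\varphi\rangle-\|u''\|_1>-\delta .$$
Hence $u'\ne0$ on $X$. On $X_0$ we have $\varphi=f$. If $u'$ were a negative multiple of $f$ at some point, the left side would be at most $-\delta(|u'|+|u''|)\le-\delta$. So $u'|_{X_0}$ is linearly homotopic to $f$ in $\R^3\setminus\{0\}$, and $f$ extends by Lemma \ref{borsuk}.

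Conversely, let $\bar f$ extend $f$ and let $\delta>0$. Choose $\eta>0$ with $\eta|f|<\delta$ on $X_0$. On $K=\{x\in X:t_0(x)\ge\eta\}$, the segments from $x$ to $p_0(x)$ give a homotopy from $\bar f$ to $f\circ p_0$. By Lemma \ref{borsuk}, there is a continuous unit vector field $w:X\to\R^3$ equal to $\varphi/|\varphi|$ on $K$. Then $\langle w,\varphi\rangle>-\delta$ on $X$. On $\partial A$ define
$$u=\big(\sqrt{1-s^2}\;w\circ p,\ s,\ 0,\dots,0\big),\qquad s=\max\{\psi,0\}.$$
This mapping is continuous, with value $e_4$ where $t=0$, and
$$m(x,u(x))=\sqrt{1-s^2}\,\langle w\circ p,\varphi\rangle+s\psi>-\delta .$$
Extending $u$ constantly along rays gives a $\delta$-field on $A\setminus\{0\}$. Let $\chi:A\to[0,1]$ be continuous, equal to $1$ near $0$, and supported where $D_0(x)\subseteq B(0,\delta/2)$. Since $u_4\ge0$, the field $(1-\chi)u+\chi e_4$ has no zero. Its normalization is a $\delta$-field on $A$.

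Thus $0$ is essential exactly when $f$ does not extend, and Lemma \ref{alg}(ii) applies.
\hfill$\Box$

\section{Applications}

\subsection{Existence of solutions for pessimistic Stackelberg problems}

In the generalized Stackelberg model of \cite{HH}, a leader chooses $\lambda$ and the response is a point of $S(\lambda)$. Let $\Lambda$ be a nonempty compact metric space, let $T:A\times\Lambda\to2^A$ be continuous with nonempty closed convex values, and let the leader's cost $f:\Lambda\times A\to\R$ be continuous. If the leader may choose the response, a minimum exists because the graph of $S$ is compact. Lower semicontinuity matters when the leader must guard against the worst response:
\begin{center}(PSP)\quad $\displaystyle\min_{\lambda\in\Lambda}v(\lambda)$,\quad where\quad $\displaystyle v(\lambda)=\max_{x\in S(\lambda)}f(\lambda,x)$.\end{center}

\begin{theorem}
If the linked points of $T(\cdot,\lambda)$ are dense in $S(\lambda)$ for every $\lambda$, then (PSP) has a solution. Conversely, if the linked points of $\Phi\in\mathcal C(A)$ are not dense in $\Fix\Phi$, then some problem (PSP) with $\Lambda=[0,1]$ and $T(\cdot,0)=\Phi$ has no solution.
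\end{theorem}
\emph{Proof} In the first case $S$ is l.s.c. by Theorem \ref{main}. So $v$ is lower semicontinuous and attains its minimum. In the second case $\Phi$ has an inessential fixed point $z$. Take $r$ and $T$ from Lemma \ref{field}(ii), and put $f(\lambda,x)=\lambda+\max\{0,r-|x-z|\}$. Then $v(0)=r$, $v(\lambda)\ge\lambda$ and $v(1/j)=1/j$. The infimum $0$ is not attained.
\hfill$\Box$

\subsection{Lower semicontinuity for parametric vector quasiequilibrium problems}

Let $\Omega$ and $Y$ be normed spaces, let $C\subseteq Y$ be closed with nonempty interior, and let $F:A\times A\times\Omega\to2^Y$. For a perturbation $T$ of $\Phi$, consider the solution set
$$M(\mu,\lambda)=\{x\in S(\lambda):F(x,y,\mu)\not\subseteq-\inte C\ \text{ for all }y\in T(x,\lambda)\}.$$
In finite dimensions, the next theorem identifies the weakest condition on $\Phi$ that can replace rotundity in \cite[Theorem 4.1]{HH}. The passage from $S$ to $M$ is due to Anh and Khanh \cite{AK}.

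\begin{theorem}
The linked points of $\Phi\in\mathcal C(A)$ are dense in $\Fix\Phi$ if and only if $M$ is l.s.c. at $(\mu_0,\lambda_0)$ for every perturbation $T$ of $\Phi$ and all data $F$, $C$ such that
\begin{itemize}
\item[(i)] $F$ is l.s.c. on $A\times A\times\{\mu_0\}$;
\item[(ii)] $F(x,y,\mu_0)\not\subseteq-C$ for all $x\in M(\mu_0,\lambda_0)$ and $y\in\Phi(x)$.
\end{itemize}
\end{theorem}
\emph{Proof} Assume that the linked points are dense. Let $x\in M(\mu_0,\lambda_0)$ and $(\mu_j,\lambda_j)\to(\mu_0,\lambda_0)$. By Theorem \ref{main} there are $x_j\in S(\lambda_j)$ with $x_j\to x$. Suppose that $x_j\notin M(\mu_j,\lambda_j)$ for infinitely many $j$. Along a subsequence there are then $y_j\in T(x_j,\lambda_j)$ with $F(x_j,y_j,\mu_j)\subseteq-C$ and $y_j\to y\in\Phi(x)$. By (ii), $F(x,y,\mu_0)$ meets the open set $Y\setminus(-C)$, which contradicts (i). Hence $M$ is l.s.c. at $(\mu_0,\lambda_0)$.

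For the converse, take $Y=\R$, $C=[0,\infty)$ and $F\equiv\{1\}$. Then $M(\mu,\lambda)=S(\lambda)$, and Theorem \ref{main} applies.
\hfill$\Box$

\end{document}
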